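\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\tD}{\widetilde{\mathbf{D}}}

\title{The Sensitivity of (Sliced) Wasserstein Gradients\\ from One Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodríguez-Vítores, Lalanne and Loubes showed that replacing one of $n$ records moves the gradient of a squared one-dimensional Wasserstein loss by $O(1/n)$, so that models with sliced Wasserstein losses can be trained under differential privacy. We give a short proof of their theorem, with the same assumptions and constants and for arbitrary sample sizes. The two neighboring datasets are sorted together. One summation by parts then writes the difference of their gradients as four terms, each bounded on inspection, with no comparison of rank permutations and no case analysis. The same identity also gives the optimal constant, which is smaller than the original one by a factor between $3/2$ and $2$ when both samples are private and have the same size.
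\end{abstract}

\section{Introduction}

A model trained on personal data can reveal information about the people in its training set. Differential privacy \cite{dwork} limits this risk by requiring that the law of the output depend only weakly on any one record. In gradient-based learning, it is usually enforced by adding noise to every gradient \cite{abadi}. The noise must be proportional to the \emph{sensitivity} of the gradient, the largest change that a single record can cause.

Sensitivity is easy to bound when the loss is an average over records, since only one term changes. Losses from optimal transport are different. On the real line, the quadratic Wasserstein distance is given in terms of quantile functions by the classical formula \cite[Chapter 2]{santambrogio}
\begin{equation}\label{eq:quantile}
W_2^2(P,Q)=\int_0^1\bigl(F_P^{-1}(t)-F_Q^{-1}(t)\bigr)^2\,dt .
\end{equation}
In $\R^d$, the sliced loss $SW_2^2$ averages this quantity over one-dimensional projections \cite{bonneel}. Both are computed by sorting, and replacing one record may change the rank of every other record.

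Let $\X\in\mathcal X^n$ and $\Z\in\mathcal Z^m$ be samples with empirical measures $P_{\X}$ and $P_{\Z}$. Let $g_\theta:\mathcal X\to\R$ and $h_\theta:\mathcal Z\to\R$ be differentiable in a parameter $\theta\in\Theta$, and call their values \emph{activations}. Writing $\#$ for the push-forward, we consider the loss
\[
W_2^2(g_\theta\#P_{\X},\,h_\theta\#P_{\Z}).
\]
Suppose that the activations are bounded by $M$, and that the gradients of $g_\theta$ and $h_\theta$ are bounded by $L_1$ and $L_2$. The main theorem of Rodríguez-Vítores, Lalanne and Loubes \cite{rll} says that the gradient of this loss has sensitivity at most $4M(3L_1+L_2)/n$ with respect to $\X$. The purpose of this article is to prove that theorem more simply.

\subsection{Contributions}

\textbf{1) A proof by a single identity.}
Two neighboring datasets are obtained from one sorted list of $n+1$ records by deleting different entries. Their gradients therefore differ only on an interval of ranks. Summing by parts over that interval gives the exact formula \eqref{eq:key}, which has two boundary terms and two sums weighted by the gaps of a sorted sequence. The theorem of \cite{rll}, restated as Theorem~\ref{thm:main}, is read off from it. The whole argument is in Appendix~\ref{app:main} and uses no outside result beyond \eqref{eq:quantile}.

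\medskip\noindent
\textbf{2) The optimal constant.}
Two more lines replace $3L_1+L_2$ by $\max\{2L_1,L_1+L_2\}$, and an example shows that this cannot be lowered (Proposition~\ref{prop:sharp}).

\subsection{Related Work}

The closest work is \cite{rll}, to which the statement, the setting and the applications are due. It contains the only earlier proof that we know. Our comparison and numbering refer to its arXiv version; we have not seen the journal text. That proof writes the gradient as a double sum with weights indexed by rank permutations, and splits the change into four pieces. Two of the pieces need their own argument that a family of terms has constant sign. One argument uses the monotonicity of order statistics. The other compares the old and new rank permutations in four cases, and then compares integrals of a quantile function over shifted intervals. The marginal identities of the weights finally produce the cancellations.

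The underlying facts, that ranks move by at most one and that terms of one sign can be summed before they are bounded, are thus already present in \cite{rll}. What we add is a way of indexing the records that makes the intermediate arguments unnecessary. No weight matrix or permutation enters the proof, and the only signs to check are those of the gaps of a sorted list.

Our tools are standard. Summation by parts is due to Abel, and comparing deletions from a sample of size $n+1$ is the idea of the jackknife. Maurer and Pontil \cite{maurer} use such deletions to estimate variances. They also bound the effect of one replacement on a weighted sum of order statistics, a scalar relative of the present problem.

Other works address different questions. Gradients of sliced losses between point clouds are computed in \cite{bonneel}, and the convergence of empirical subgradients of transport objectives is studied in \cite{le}. The private methods of \cite{rakoto} and \cite{vauthier} add noise to projected data and to values of distribution functions, respectively, rather than to the gradient.

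\section{Differential Privacy}

We use the neighboring relations of \cite{rll} for one and for two samples.

\begin{definition}[Neighbors and sensitivity]
For $\X,\tX\in\mathcal X^n$, write $\X\sim_1\tX$ if, after reordering, they agree in at least $n-1$ entries. Two elements of $\mathcal X^n\times\mathcal Z^m$ are related by $\sim_2$ if they are related by $\sim_1$ in one component and agree up to order in the other. For either relation $\sim$, the sensitivity of a vector-valued map $f$ is
\[
\Delta_2 f=\sup_{\D\sim\tD}\|f(\D)-f(\tD)\|_2 .
\]
\end{definition}

A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$\mathbb P(\mathcal M(\D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\tD)\in E)+\delta$
for all neighbors and all measurable $E$. For $\varepsilon,\delta\in(0,1)$, this is achieved by adding to each coordinate of $f$ an independent centered Gaussian variable with standard deviation greater than $\sqrt{2\ln(1.25/\delta)}\,\Delta_2f/\varepsilon$ \cite[Theorem A.1]{dworkroth}. This fact motivates the bounds below and is not used in their proofs.

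\section{Wasserstein Gradients}\label{sec:gradients}

Fix $\theta$, and list each sample by increasing activation as $x_{(1)},\dots,x_{(n)}$ and $z_{(1)},\dots,z_{(m)}$. Ties are broken by fixed total orders on $\mathcal X$ and $\mathcal Z$; Remark~\ref{rem:ties} covers other rules. For $t\in(0,1]$, put
\[
\begin{aligned}
U(t)&=g_\theta(x_{(\lceil nt\rceil)}), &\qquad A(t)&=\nabla_\theta g_\theta(x_{(\lceil nt\rceil)}),\\
V(t)&=h_\theta(z_{(\lceil mt\rceil)}), & B(t)&=\nabla_\theta h_\theta(z_{(\lceil mt\rceil)}).
\end{aligned}
\]
The step functions $U$ and $V$ are the two quantile functions, so by \eqref{eq:quantile} the loss is $\int_0^1(U-V)^2$. If neither sample has tied activations, the sorted lists are locally constant in $\theta$, and differentiating gives
\begin{equation}\label{eq:gradient}
\nabla_\theta W_2^2(g_\theta\#P_{\X},h_\theta\#P_{\Z})=2\int_0^1(U-V)(A-B)\,dt .
\end{equation}
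At ties we follow \cite{rll} and take the formula as the definition of the gradient. The right side of \eqref{eq:gradient} is exactly the double sum used there, whose weight $R_{k,l}$ is the length of $\{t:\lceil nt\rceil=k,\ \lceil mt\rceil=l\}$.

\section{The Sensitivity of Wasserstein Gradients}\label{sec:sensitivity}

Write $\Psi_\theta(\X,\Z)$ for the gradient \eqref{eq:gradient}, and $\Phi_\theta(\X)$ for the same quantity when $\Z$ is held fixed.

\begin{theorem}[{\cite[Theorem 4.1]{rll}}]\label{thm:main}
Let $n,m\ge1$ and $M,L_1,L_2\ge0$. Suppose that for all $\theta\in\Theta$, $x\in\mathcal X$ and $z\in\mathcal Z$,
\begin{itemize}
\item[(i)] $|g_\theta(x)|\le M$ and $|h_\theta(z)|\le M$;
\item[(ii)] $\|\nabla_\theta g_\theta(x)\|_2\le L_1$ and $\|\nabla_\theta h_\theta(z)\|_2\le L_2$.
\end{itemize}
Then
\begin{itemize}
\item[(a)] for $\sim_1$ on $\mathcal X^n$, \quad $\displaystyle \Delta_2\Phi_\theta\le 4M\,\frac{3L_1+L_2}{n}$;
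\item[(b)] for $\sim_2$ on $\mathcal X^n\times\mathcal Z^m$, \quad $\displaystyle \Delta_2\Psi_\theta\le 4M\max\Bigl\{\frac{3L_1+L_2}{n},\ \frac{L_1+3L_2}{m}\Bigr\}$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:main}, accounts for each part of the constant. The outgoing record, the incoming record, and all the records between them taken together contribute one $L_1$ each. The sample $\Z$ contributes $L_2$. These four contributions cannot all be maximal at once, which leads to the following refinement.

\begin{proposition}[Optimal constant]\label{prop:sharp}
Under the same assumptions, with $L=\max\{L_1,L_2\}$,
\[
\Delta_2\Phi_\theta\le 4M\,\frac{L_1+L}{n},
\qquad
\Delta_2\Psi_\theta\le 4M\max\Bigl\{\frac{L_1+L}{n},\ \frac{L_2+L}{m}\Bigr\}.
\]
For all values of $n,m,M,L_1,L_2$, these are the smallest bounds that hold for every model satisfying (i) and (ii) and, in the first inequality, for every $\Z$.
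\end{proposition}

\begin{remark}[\textbf{Higher dimensions}]
Both upper bounds pass to $SW_2^2$ and to its Monte Carlo approximations by averaging over directions; see Appendix~\ref{app:sliced}.
\end{remark}

\begin{remark}[\textbf{Clipping}]
The proofs of the upper bounds use only that each record carries a bounded number and a bounded vector. They never use that the vector is a derivative. They therefore apply unchanged to the surrogate of \cite{rll} in which activations and per-record gradients are clipped.
\end{remark}

\begin{remark}[\textbf{Ties}]\label{rem:ties}
The proof works for any tie-breaking under which neighboring datasets list their shared records in the same order, in each sample. Indeed, the merged list that it needs is obtained by inserting the two exchanged records at their respective places among the shared ones, the smaller activation first if the places coincide. This includes a stable sort when one entry is overwritten in place. The same consistency is implicit in the comparison of rank permutations in \cite{rll}. Appendix~\ref{app:ties} shows that the theorem fails without it.
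\end{remark}

\begin{remark}[\textbf{Consequences for private training}]
For the autoencoders of \cite{rll}, where $L_2=0$, the Wasserstein part of the sensitivity bound drops from $12ML/n$ to $8ML/n$. For their statistical parity penalty, where $L_1=L_2$, it drops from $16ML/\min\{n,m\}$ to $8ML/\min\{n,m\}$.
\end{remark}

\section{Conclusion}

Once two neighboring datasets are sorted together, the sensitivity theorem of \cite{rll} follows from one summation by parts. The same computation gives the best constant. The example showing optimality has all records of $\Z$ equal, so that the loss is an ordinary mean squared error. In the worst case, then, the sorting inside $W_2^2$ adds nothing to the sensitivity.

\appendix

\section{Extension to the sliced loss}\label{app:sliced}

Let $g_\theta$ and $h_\theta$ take values in the Euclidean ball of radius $M$ centered at the origin of $\R^d$. Suppose that their Jacobians in $\theta$ have spectral norms at most $L_1$ and $L_2$. For each unit vector $\vartheta$, the scalar models $\vartheta^\top g_\theta$ and $\vartheta^\top h_\theta$ satisfy (i) and (ii). Let $\Psi^\vartheta_\theta$ be their gradient \eqref{eq:gradient}.

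The sliced gradient is $\int\Psi_\theta^\vartheta\,d\mu(\vartheta)$, where $\mu$ is either the uniform probability measure on the sphere or the empirical measure of directions chosen independently of the data. By the triangle inequality,
\[
\Delta_2\Bigl(\int\Psi_\theta^\vartheta\,d\mu(\vartheta)\Bigr)\le\sup_\vartheta\Delta_2\Psi_\theta^\vartheta ,
\]
and the same holds with $\Z$ fixed. Hence the upper bounds of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} hold for the sliced gradient. This recovers \cite[Theorem C.1]{rll}.

\section{Counterexample for inconsistent tie-breaking}\label{app:ties}

Let $M,L_1>0$, $L_2=0$ and $\mathcal X=\mathcal Z=\{-1,1\}$. Take $g_\theta(x)=M\sin(L_1x\theta/M)$ and $h_\theta(z)=Mz$ for $\theta\in\R$. Let $n=m$ be even, and let each sample contain both signs equally often. At $\theta=0$ all activations of $\X$ vanish, and \eqref{eq:gradient} equals $-2\int_0^1VA$. This is $-2ML_1$ if the negative records of $\X$ are listed first, and $2ML_1$ if they are listed last. A rule that may use these two orders on neighboring datasets has sensitivity at least $4ML_1$, however large $n$ is.

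\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $v_k$ and $b_k$ be the averages of $V$ and $B$ over $(\frac{k-1}{n},\frac kn]$, for $1\le k\le n$. They do not depend on $\X$, and they satisfy $-M\le v_1\le\dots\le v_n\le M$ and $\|b_k\|_2\le L_2$. Since $U$ and $A$ are constant on each of these intervals, \eqref{eq:gradient} reads
\begin{equation}\label{eq:blocks}
\frac n2\,\Phi_\theta(\X)=\sum_{k=1}^n\Bigl[\bigl(g_\theta(x_{(k)})-v_k\bigr)\nabla_\theta g_\theta(x_{(k)})-g_\theta(x_{(k)})\,b_k\Bigr]+n\int_0^1VB\,dt .
\end{equation}

Let $\X\sim_1\tX$. Sort their $n-1$ shared records and the two exchanged records into one list $y_0,\dots,y_n$, and put $u_k=g_\theta(y_k)$ and $a_k=\nabla_\theta g_\theta(y_k)$. Then $\X$ omits some $y_p$ and $\tX$ omits some $y_q$, where by symmetry $p<q$. The two sorted datasets agree outside the ranks $p<k\le q$, at which $\X$ has $y_k$ and $\tX$ has $y_{k-1}$. Subtracting the two instances of \eqref{eq:blocks}, and then collecting the coefficient of each $a_k$, we get
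\begin{align}
\frac n2\bigl(\Phi_\theta(\X)-\Phi_\theta(\tX)\bigr)
&=\sum_{p<k\le q}\bigl[(u_k-v_k)a_k-(u_{k-1}-v_k)a_{k-1}-(u_k-u_{k-1})b_k\bigr]\notag\\
&=(u_q-v_q)\,a_q-(u_p-v_{p+1})\,a_p\notag\\
&\qquad+\sum_{p<k<q}(v_{k+1}-v_k)\,a_k-\sum_{p<k\le q}(u_k-u_{k-1})\,b_k .\label{eq:key}
\end{align}
Both $(u_k)$ and $(v_k)$ are nondecreasing sequences in $[-M,M]$, so the gaps of each are nonnegative and sum to at most $2M$. The four terms of \eqref{eq:key} therefore have norms at most $2ML_1$, $2ML_1$, $2ML_1$ and $2ML_2$. This proves (a).

Under $\sim_2$ only one sample changes, and \eqref{eq:gradient} is symmetric in the two samples. Applying (a) to the sample that changes gives (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
\emph{Upper bounds.} The norm of \eqref{eq:key} is at most $L_1S+L_2T$, where
\[
S=|u_q-v_q|+|u_p-v_{p+1}|+v_q-v_{p+1},\qquad T=u_q-u_p\in[0,2M].
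\]
We have $S+T=2\max\{u_q,v_q\}-2\min\{u_p,v_{p+1}\}\le4M$, and so
\[
L_1S+L_2T\le L_1(S+T)+(L-L_1)T\le 2M(L_1+L).
\]
This is the first bound. The second follows by symmetry, as before.

\emph{Optimality.} We may assume $M>0$. Fix $0<c<M$, let $\Theta=\R$ and $\mathcal X=\mathcal Z=[-c,c]\times[-1,1]$, and set
\[
g_\theta(w,s)=w+(M-c)\sin\frac{L_1s\theta}{M-c},\qquad
h_\theta(w,s)=w+(M-c)\sin\frac{L_2s\theta}{M-c}.
\]
Assumptions (i) and (ii) hold for every $\theta$. If $\Z$ consists of $m$ copies of $(-c,-1)$ and $x_i=(w_i,s_i)$, then
\[
\Phi_0(\X)=\frac2n\sum_{i=1}^n(w_i+c)(L_1s_i+L_2).
\]
Replacing a record $(c,1)$ by $(c,-1)$ changes this value by $8cL_1/n$. Replacing it by $(-c,1)$ changes the value by $4c(L_1+L_2)/n$. Thus $\Delta_2\Psi_0\ge\Delta_2\Phi_0\ge4c(L_1+L)/n$. Exchanging the roles of the samples gives $\Delta_2\Psi_0\ge4c(L_2+L)/m$. Letting $c\uparrow M$ completes the proof.
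\end{proof}

\end{document}
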